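# Learning Splicing Languages Without Persistence: Short Substring Frequencies Determine Every Ligation Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—Persistent splicing systems generate strictly locally testable languages, which can be learned by recording the short substrings that occur in the data. Other splicing languages need not be local for any window. We prove that locality returns when substrings are counted. Consider sequences formed by random ligation of fragments of length at most $m$ through $h$ types of junction, with the junctions unobserved. The frequencies of substrings of length $(2h+1)m-1$ determine the whole distribution, however many fragments there are and however ambiguously they combine. The classical bound for this problem can be exponential in $m$. We then prove a stable form of this statement, with no rank, separation or mixing assumption. It yields an algorithm that learns the distribution of sequences of length $\ell$ from reads of length $O(hm)$ in time $(|\Sigma|\ell/\varepsilon)^{\mathrm{poly}(hm)}$. The window is optimal up to a constant factor, and an exponent growing with $hm$ is necessary. Every splicing language in Head's sense is the support of such a source, with $h$ depending only on the enzymes.

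**Index Terms**—Splicing systems, local languages, positive data, hidden Markov models, word segmentation, identifiability.

## 1 Introduction

A learner that receives only positive examples needs a reason to accept strings it has not seen. Locality is one of the simplest such reasons: a string is accepted when all its short pieces are familiar. Yokomori and Kobayashi [25] gave a linear time learner on this principle and applied it to protein sequences. Their justification was Head's theorem [12] that *persistent* splicing systems generate exactly the strictly locally testable languages.

Persistence means, roughly, that a junction made by ligation can be cut again, so that it stays recognizable in the sequence. This fails when ends produced by two different compatible enzymes are joined. The products are then concatenations of unknown fragments with unmarked boundaries, and no window may suffice to test membership. Even the shortest forbidden substring can be exponentially longer than the fragments [18]. One is thus left with the question behind the working assumption of [25]: *can the products of recombination be learned from short substrings when persistence fails?*

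We show that they can, provided that the learner uses frequencies. Our model is a *ligation source*, a random concatenation of fragments of length at most $m$, joined through $h$ junction types. For $h=1$ this is the familiar model of independent words written without spaces. The number $N$ of fragments may be as large as $|\Sigma|^m$. The results are as follows.

1. Two ligation sources that agree on strings of length $(2h+1)m-1$ agree on all strings. More generally, their distance on strings of length $\ell$ is at most $(\ell+1)^{O((hm)^3)}$ times their distance on that window (Theorem 3 and Corollary 4).
2. From reads of length $(2h+3)m-1$, the distribution on strings of length $\ell$ can be learned to error $\varepsilon$ in time $(|\Sigma|\ell/\varepsilon)^{O((hm)^4)}$ (Theorem 10).
3. These results apply to all splicing systems, including those whose enzymes are unknown (Theorem 12).
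4. A window of length $\Omega(hm)$ is necessary, and so are $\ell^{\Omega(hm)}$ short reads (Theorems 13 and 14).

None of these bounds involves $N$. For comparison, take binary dictionaries with $h=1$ and words of length $O(\log N)$, and let $\ell$ and $1/\varepsilon$ be polynomial in $N$. The general theory of hidden Markov models guarantees a window linear in the size of the dictionary, and a search over the parameters takes exponential time. We obtain a window of length $O(\log N)$ and quasi-polynomial time for every such dictionary. No learner using short reads can reach polynomial time.

Section 2 gives the definitions. Section 3 proves the locality theorem and analyzes the algorithm. Section 4 applies them to splicing systems, and Section 5 discusses earlier work. The lower bounds are proved in the Appendix.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. We write $\lambda$ for the null string, $lg(w)$ for the length of $w$, and $w^R$ for its reversal.

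A function $g:\Sigma^*\to\mathbb R$ is *consistent* if $g(w)=\sum_{a\in\Sigma}g(wa)$ for all $w$. Put
$$\|g\|_t=\sum_{lg(w)=t}|g(w)|.$$
For consistent $g$, this seminorm is nondecreasing in $t$. The *left quotient* $w\backslash g$ is defined by $(w\backslash g)(v)=g(wv)$. It satisfies
$$\sum_{lg(w)=s}\|w\backslash g\|_t=\|g\|_{s+t}.\tag{1}$$

For a letter $a$, define $a\circ g$ by
$$(a\circ g)(\lambda)=g(\lambda),\qquad (a\circ g)(aw)=g(w),\qquad (a\circ g)(bw)=0\quad(b\ne a).$$
Extend this to strings by $\lambda\circ g=g$ and $(ay)\circ g=a\circ(y\circ g)$. If $g$ gives the prefix probabilities of a random infinite sequence, then $y\circ g$ gives those of the same sequence preceded by $y$.

A *ligation system* $S$ consists of a finite set $Q$ of *types*, a finite set $E\subseteq Q\times\Sigma^+\times Q$ of *fragments*, and a *concentration* $f(e)>0$ for each $e\in E$. We write $x_e$ for the string of $e$ and impose two conditions:

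- For each type $q$, the fragments beginning at $q$ and those ending at $q$ have the same total concentration $f(q)>0$.
- The concentrations are normalized so that $\sum_e f(e)\,lg(x_e)=1$.

The system defines a Markov chain on the positions $(e,i)$, where $1\le i\le lg(x_e)$. Position $(e,i)$ emits the $i$th letter of $x_e$. The chain runs through a fragment from left to right. On reaching its end, of type $q$, it enters a fragment $e'$ beginning at $q$ with probability $f(e')/f(q)$. Giving each position $(e,i)$ the probability $f(e)$ makes the chain stationary.

Let $P_S(w)$ be the probability that the stationary output begins with $w$. We call $P_S$ an *$(h,m)$-source* if $|Q|\le h$ and all fragments have length at most $m$. Neither irreducibility nor unique decipherability is assumed.

Replacing each fragment $(p,x,q)$ by $(q,x^R,p)$ gives a system $S^R$. Its chain is the time reversal of the original one, so
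$$P_{S^R}(w^R)=P_S(w).\tag{2}$$

### 2.2 Learning From Short Reads

A *read* of length $K$ from a source $P$ is a random string in $\Sigma^K$ with distribution $P$. It carries no information about the location or type of any junction.

The learner is given $h,m$, a length $\ell\ge2$, numbers $\varepsilon,\delta\in(0,1)$, and independent reads. With probability at least $1-\delta$, it must output a distribution $H$ on $\Sigma^\ell$ such that $\|P-H\|_\ell\le\varepsilon$. The length $\ell$ may be much greater than the length of the reads. Our hypothesis will be a deterministic automaton with transition probabilities, so it can both evaluate and generate strings.

## 3 Learning Ligation Sources

Throughout this section, $P=P_S$ is an $(h,m)$-source, and
$$d=(h+1)m,\qquad k=d-1,\qquad B=32d^3 .$$

### 3.1 The Space of Continuations

Let $F_q(w)$ be the probability that the output following a junction of type $q$ begins with $w$. Define
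$$V_j=\operatorname{span}\{\,y\circ F_q : lg(y)<j,\ q\in Q\,\},\qquad V(S)=V_m .$$
All members of these spaces are consistent. We have $V_0=\{0\}$ and
$$V_j=\sum_{a\in\Sigma}a\circ V_{j-1}+\operatorname{span}\{F_q:q\in Q\}.\tag{3}$$

**LEMMA 1.** *The space $V(S)$ contains $P$ and is closed under left quotients.*

PROOF. After any position, the unread part $y$ of the current fragment has length less than $m$. Hence $P$ is a mixture of the generators of $V_m$.

For letters $a,b$, the quotient $a\backslash(b\circ g)$ is either $g$ or $0$. Also,
$$a\backslash F_p=\sum_{e=(p,ay,q)\in E}\frac{f(e)}{f(p)}\;y\circ F_q\ \in V_m .$$
Thus the quotient of each generator by a letter lies in $V_m$. □

The dimension of $V_j$ may grow by a factor of $|\Sigma|$ at each step of (3). However, the copies of $V_{j-1}$ are all controlled by the *same lengths*. The next lemma counts lengths in place of dimensions, and this is what removes $N$ from our bounds.

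**LEMMA 2.** *Let $\omega_0,\omega_1,\ldots$ be nonnegative weights, only finitely many of them nonzero. For each $j\ge0$, there is a set $I$ of at most $(h+1)j$ lengths such that*
$$\max_t\ \omega_t\|g\|_t\ \le\ 5^{hj}\sum_{s\in I}\omega_s\|g\|_s\qquad\text{for all }g\in V_j .$$

PROOF. Write $M(g)=\max_t\omega_t\|g\|_t$ and $M_I(g)=\sum_{s\in I}\omega_s\|g\|_s$. Both are seminorms. We use induction on $j$, for all weight sequences at once. The case $j=0$ is trivial.

First consider $U=\sum_a a\circ V_{j-1}$. If $g=\sum_a a\circ g_a$, then $\|g\|_{t+1}=\sum_a\|g_a\|_t$. Apply the induction hypothesis to the weights $\omega_1,\omega_2,\ldots$, obtaining a set $I'$, and put
$$I=\{0\}\cup\{s+1:s\in I'\}.$$
Summing the resulting inequalities over $a$ gives $M\le5^{h(j-1)}M_I$ on $U$.

By (3), it remains to adjoin at most $h$ functions. We show that each costs one more length and a factor of five.

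Suppose that $M\le\Gamma M_I$ on a finite-dimensional space $U$, where $\Gamma\ge1$, and let $g_0$ be another function. Choose $g_1\in g_0+U$ minimizing $M_I$. The minimum exists because the affine space is finite-dimensional. Choose $t_1$ with $M(g_1)=\omega_{t_1}\|g_1\|_{t_1}$.

Let $g=u+\alpha g_1$ with $u\in U$. By minimality, $M_I(\alpha g_1)\le M_I(g)$. Hence $M_I(u)\le2M_I(g)$, and so $M(u)\le2\Gamma M_I(g)$. Moreover,
$$M(\alpha g_1)=\omega_{t_1}\|\alpha g_1\|_{t_1}\le\omega_{t_1}\|g\|_{t_1}+M(u).$$
Therefore
$$M(g)\le M(u)+M(\alpha g_1)\le4\Gamma M_I(g)+\omega_{t_1}\|g\|_{t_1}\le5\Gamma M_{I\cup\{t_1\}}(g).$$
This completes the induction. □

### 3.2 The Locality Theorem

Lemma 2 does not say where the controlling lengths lie. Closure under quotients supplies this information. A sharp rise of $\|g\|_t$ at a large length could be shifted to $d+1$ different lengths, which is more than the lemma permits.

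**THEOREM 3.** *For every $g\in V(S)$ and every $t\ge0$,*
$$\|g\|_t\le(t+1)^B\,\|g\|_k .$$

PROOF. Assume $g\ne0$ and put $a_t=\|g\|_t$. This sequence is bounded, since $g$ is a finite linear combination of probability distributions. Hence $a_t/(t+1)^B$ attains a positive maximum at some $t_0$. If $t_0\le k$, the theorem follows from $a_{t_0}\le a_k$.

Suppose instead that $t_0\ge d$. Let
$$b=\lfloor t_0/d\rfloor,\qquad\theta=\exp\big(Bb/(t_0+1)\big).$$
Apply Lemma 2 to $V_m$ with weights $\omega_{jb}=\theta^{-j}$ for $0\le j\le d$, and all other weights zero. The set $I$ has at most $d$ elements, so it omits some length $ib$ with $0\le i\le d$. Thus every $g'\in V(S)$ satisfies
$$\|g'\|_{ib}\le5^d\sum_{0\le j\le d,\ j\ne i}\theta^{\,i-j}\|g'\|_{jb}.$$
By Lemma 1, we may take $g'=w\backslash g$. Sum over all $w$ of length $t_0-ib\ge0$ and use (1) to obtain
$$a_{t_0}\le5^d\sum_{j\ne i}\theta^{\,i-j}\,a_{t_0+(j-i)b}.\tag{4}$$

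Fix $j\ne i$ and put $y=(j-i)b/(t_0+1)$. Since $bd<t_0+1\le2bd$, we have $1/(2d)\le|y|<1$. On $(-1,1)$, the function $\ln(1+y)-y+y^2/4$ has its maximum, zero, at $y=0$. The choice of $t_0$ therefore gives
$$\theta^{\,i-j}a_{t_0+(j-i)b}\le e^{-By}(1+y)^Ba_{t_0}\le e^{-By^2/4}a_{t_0}\le e^{-2d}a_{t_0}.$$
Now (4) implies $1\le d\,5^de^{-2d}$. This is impossible, because $\ln d\le d/e$ and $\ln5+1/e<2$. □

**COROLLARY 4.** *Let $P,P'$ be $(h,m)$-sources, and put $D=(2h+1)m$. For every $\ell$,*
$$\|P-P'\|_\ell\le(\ell+1)^{32D^3}\,\|P-P'\|_{D-1}.$$
*In particular, if $P$ and $P'$ agree on strings of length $(2h+1)m-1$, then $P=P'$.*

PROOF. Take the disjoint union of the two systems and halve all concentrations. The union has at most $2h$ types, and its space of continuations contains $P$ and $P'$. Apply Theorem 3 to $P-P'$. □

For example, among sources of independent words of length at most $m$, each is determined by its substring frequencies of length $3m-1$.

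### 3.3 A Characteristic Table

Theorem 3 says that short futures distinguish all continuations. Applied to $S^R$, it says that short pasts generate all continuations.

**LEMMA 5.** *Let $u\in\Sigma^*$ and $Z_u=\operatorname{span}\{zu\backslash P:z\in\Sigma^*\}$. Every linear functional $\varphi$ on $Z_u$ satisfies, for all $t\ge0$,*
$$\sum_{lg(z)=t}|\varphi(zu\backslash P)|\le(t+1)^B\sum_{lg(z)=k}|\varphi(zu\backslash P)|.$$
*Consequently, the functions $zu\backslash P$ with $lg(z)=k$ span $Z_u$.*

PROOF. The evaluations span the dual of any finite-dimensional space of functions. Thus $\varphi(g)=\sum_v\beta_vg(v)$ for some finite family of coefficients. By (2), $\varphi(zu\backslash P)=\psi(z^R)$, where
$$\psi=\sum_v\beta_v\,\big((uv)^R\backslash P_{S^R}\big)\in V(S^R).$$
The inequality is Theorem 3 for $\psi$. It shows that a functional vanishing on the stated functions vanishes on $Z_u$, which proves the last assertion. □

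With exact frequencies, the usual realization procedure for weighted automata now applies to a small table.

**THEOREM 6.** *From the values of $P$ on $\Sigma^{2k+1}$, a weighted automaton computing $P(w)$ for all $w$ can be constructed in $|\Sigma|^{O(hm)}$ arithmetic operations.*

PROOF. The space $Z_\lambda$ contains $P$ and is closed under quotients. By Lemma 5, it is spanned by the functions $z\backslash P$ with $z\in\Sigma^k$. By Theorem 3, restriction to $\Sigma^k$ is injective on it.

Gaussian elimination on these restrictions therefore finds a basis $z_1\backslash P,\ldots,z_r\backslash P$, together with the coordinates of $P$ and of every $z_ia\backslash P$. These coordinates form the initial vector and the transition matrices. The final vector is $(P(z_i))_i$. □

With estimated frequencies, this procedure is unreliable, since the table may be arbitrarily ill-conditioned. We replace it using the following sparse representation. From now on, let
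$$\Lambda=(\ell+1)^B,\qquad\Pi=\{p\in\Sigma^*:lg(p)\le k+m\}.$$
For $c\in\mathbb R^\Pi$, write $|c|=\sum_p|c_p|$ and $g_c=\sum_pc_p\,(p\backslash P)$. By Lemma 1, $g_c\in V(S)$.

**LEMMA 7.** *For each $w$ with $lg(w)\le\ell$, there is $c^w\in\mathbb R^\Pi$ with at most $d$ nonzero entries such that $w\backslash P=g_{c^w}$. These vectors can be chosen so that $c^\lambda$ is the unit vector at $\lambda$ and*
$$\sum_{lg(w)=t}|c^w|\le d\Lambda|\Sigma|^{k+m}\qquad(0\le t\le\ell).$$

PROOF. For $lg(w)<m$, take the unit vector at $w$.

Now fix $u\in\Sigma^m$, and let $u_j$ be its suffix of length $j$. When a string $w=zu$ has been emitted, the most recent junction lies $j$ letters back for some $0\le j<m$. Conditioning on $j$ and on the type $q$ of this junction expresses $w\backslash P$ as a linear combination of the functions
$$\sum_{e=(q,\,u_jy,\,q')\in E,\ y\ne\lambda}\frac{f(e)}{f(q)}\;y\circ F_{q'}\qquad(0\le j<m,\ q\in Q).$$
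These functions do not depend on $z$. Hence $\dim Z_u\le hm\le d$.

By Lemma 5, we can choose a basis of $Z_u$ from $\{zu\backslash P:z\in\Sigma^k\}$. Choose one with the largest absolute determinant. By Cramer's rule, every member of this spanning set has all its coordinates in $[-1,1]$.

For $w=zu$, let $c^w$ record the coordinates of $w\backslash P$ in this basis. Applying Lemma 5 to a coordinate functional $\varphi$ gives
$$\sum_{lg(z)=t-m}|\varphi(zu\backslash P)|\le\Lambda|\Sigma|^k .$$
Sum this over the at most $d$ coordinates and the $|\Sigma|^m$ choices of $u$. □

### 3.4 Learning Algorithm

The states of our hypothesis are sparse vectors $c$, each standing for the continuation $g_c$. A proposed transition is tested on the next $k$ letters, and its discrepancy is charged as a cost. The algorithm chooses all transitions by dynamic programming, so as to minimize the expected total cost. Theorem 3 will then be applied once to each discrepancy. In this way the errors add up over the $\ell$ steps, and the factor $\Lambda$ is never compounded.

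Set
$$K=2k+m+1,\qquad\sigma=\frac{\varepsilon}{28\Lambda(\ell+1)},\qquad R=\frac{d\Lambda|\Sigma|^{k+m}}{\sigma},\qquad\tau=\frac1{\lceil d/\sigma\rceil},\qquad\eta=\frac{\sigma}{dR}.$$
Let $C$ be the set of vectors in $\mathbb R^\Pi$ that have at most $d$ nonzero entries, all in $\tau\mathbb Z\cap[-R,R]$. It contains $0$ and the unit vector $c^\lambda$.

> **Frequency learning algorithm (FLA)**
>
> *Input:* a probability distribution $\hat P$ on $\Sigma^K$, extended consistently to shorter strings.
>
> *Output:* a distribution $H$ on $\Sigma^\ell$.
>
> 1. For each $c\in C$, compute $\hat g_c(v)=\sum_pc_p\hat P(pv)$ for $lg(v)\le k+1$. Let $\rho_c$ be a probability distribution on $\Sigma$ minimizing $\sum_a|\rho_c(a)-\hat g_c(a)|$.
> 2. Set $J_\ell(c)=|\hat g_c(\lambda)-1|$.
> 3. For $t=\ell-1,\ldots,0$ and each $c\in C$, compute
> $$J_t(c)=\sum_{a\in\Sigma}\ \min_{c'\in C}\Big(\big\|a\backslash\hat g_c-\rho_c(a)\,\hat g_{c'}\big\|_k+\rho_c(a)\,J_{t+1}(c')\Big).$$
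> 4. Output the automaton with states $(t,c)$ and initial state $(0,c^\lambda)$. For $t<\ell$, state $(t,c)$ emits $a$ with probability $\rho_c(a)$ and moves to $(t+1,c')$, where $c'$ is the minimizer chosen for $a$ in Step 3.

In the next two lemmas, assume that $\|\hat P-P\|_K\le\eta$. Then
$$\|\hat g_c-g_c\|_{k+1}\le dR\eta=\sigma\qquad(c\in C).\tag{5}$$

**LEMMA 8.** *The output of FLA satisfies $\|P-H\|_\ell\le\Lambda\big(J_0(c^\lambda)+2\sigma(\ell+1)\big)$.*

PROOF. Let $H_{t,c}$ be the distribution of the $\ell-t$ letters emitted from state $(t,c)$. We prove by downward induction that
$$\|g_c-H_{t,c}\|_{\ell-t}\le\Lambda\big(J_t(c)+2\sigma(\ell-t+1)\big).$$
For $t=\ell$, this follows from (5).

Let $t<\ell$, and let $c_a$ be the successor chosen for $a$. The function $a\backslash g_c-\rho_c(a)g_{c_a}$ lies in $V(S)$. By (1) and Theorem 3,
$$\|g_c-H_{t,c}\|_{\ell-t}\le\Lambda\sum_a\|a\backslash g_c-\rho_c(a)g_{c_a}\|_k+\sum_a\rho_c(a)\,\|g_{c_a}-H_{t+1,c_a}\|_{\ell-t-1}.$$
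By (5), replacing each $g$ by $\hat g$ changes the first sum by at most $2\sigma$. The induction hypothesis and Step 3 now give the claim. Finally, $g_{c^\lambda}=P$. □

**LEMMA 9.** *It holds that $J_0(c^\lambda)\le26\sigma(\ell+1)$.*

PROOF. Choosing $c'=0$ at every step shows that
$$J_t(0)\le1,\qquad J_t(c)\le\|\hat g_c\|_{k+1}+1.\tag{6}$$

Consider strings $w$ with $lg(w)\le\ell$. If $P(w)>0$, write $P_w=(w\backslash P)/P(w)$. Call $w$ *good* if $P(w)>0$ and $|c^w|\le R\,P(w)$, and *bad* otherwise. By Lemma 7, the bad strings of any one length have total probability at most $\sigma$.

For good $w$, let $[w]\in C$ be the vector $c^w/P(w)$ with each entry rounded toward zero to a multiple of $\tau$. For bad $w$, let $[w]=0$. Note that $[\lambda]=c^\lambda$. Since $\|p\backslash P\|_{k+1}\le1$ for all $p$, every good $w$ satisfies
$$\|\hat g_{[w]}-P_w\|_{k+1}\le\sigma+d\tau\le2\sigma.\tag{7}$$
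By (6) and (7), we have $\|\hat g_{[w]}\|_{k+1}\le2$ and $J_t([w])\le3$ for all $w$ and $t$.

Let $w$ be good, with length $t<\ell$. By (7) and the choice of $\rho_{[w]}$,
$$\sum_a|\rho_{[w]}(a)-P_w(a)|\le4\sigma .$$
Bound $J_t([w])$ by taking $c'=[wa]$ in Step 3. Replacing $\rho_{[w]}(a)$ by $P_w(a)$ in the resulting sum costs at most $4\sigma(2+3)=20\sigma$. Using (7) for $w$ and for each good $wa$, we also have
$$\sum_a\big\|a\backslash\hat g_{[w]}-P_w(a)\,\hat g_{[wa]}\big\|_k\le4\sigma+\sum_{a:\ wa\text{ bad}}P_w(a).$$
Therefore
$$J_t([w])\le24\sigma+\sum_{a:\ wa\text{ bad}}P_w(a)+\sum_aP_w(a)\,J_{t+1}([wa]).$$

Put $A_t=\sum_{lg(w)=t}P(w)J_t([w])$. By (6), bad strings contribute at most $\sigma$ to this sum. Hence $A_t\le26\sigma+A_{t+1}$ for $t<\ell$, while $A_\ell\le3\sigma$ by (7). Since $A_0=J_0(c^\lambda)$, the lemma follows. □

Together, Lemmas 8 and 9 give $\|P-H\|_\ell\le28\Lambda\sigma(\ell+1)=\varepsilon$.

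### 3.5 Time Analysis of FLA

Let $\hat P$ be the empirical distribution of $n$ reads. The expectation of $\|\hat P-P\|_K$ is at most $\sqrt{|\Sigma|^K/n}$. By the bounded differences inequality, the distance exceeds its expectation by more than $\sqrt{2\ln(1/\delta)/n}$ with probability at most $\delta$. Thus it suffices to take
$$n=\big\lceil8\eta^{-2}\big(|\Sigma|^K+\ln(1/\delta)\big)\big\rceil .$$

Both $1/\eta$ and $R/\tau$ are at most $\ell^{O(d^3)}|\Sigma|^{O(d)}\varepsilon^{-2}$. Hence
$$|C|\le\big(|\Pi|(2R/\tau+1)\big)^d\le\ell^{O(d^4)}|\Sigma|^{O(d^2)}\varepsilon^{-O(d)} .$$
Steps 1–4 use a number of arithmetic operations polynomial in $\ell$, $|C|$ and $|\Sigma|^K$. All values of $\hat g_c$ have the common denominator $n/\tau$, and $\rho_c$ can be chosen with the same denominator. The numbers computed therefore have $O(\ell\log(n/\tau))$ bits. We have proved the following.

**THEOREM 10.** *Every $(h,m)$-source is learned by FLA from reads of length $(2h+3)m-1$. With $d=(h+1)m$, the algorithm uses*
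$$\ell^{O(d^3)}\,|\Sigma|^{O(d)}\,\varepsilon^{-4}\log(2/\delta)$$
*reads, and its running time is*
$$\ell^{O(d^4)}\,|\Sigma|^{O(d^2)}\,\varepsilon^{-O(d)}\,\mathrm{polylog}(2/\delta).$$
*No assumption is made on the number of fragments or on their concentrations.*

*Note:* Applying a letter-to-letter coding, such as those used in [25], turns an $(h,m)$-source into another $(h,m)$-source. The same is true of independent substitution errors: replace each fragment by all its corrupted copies. This may increase $N$ exponentially, but it leaves every bound above unchanged.

## 4 Applying FLA to Splicing Systems

### 4.1 A Ligation Model for Splicing Languages

A *splicing system* [12] has a finite set of initial strings, which we assume nonempty, and two finite sets of *patterns* $(a,x,b)$. The string $axb$ is the *site* of the pattern. Each ordered pair of patterns $(a,x,b)$, $(a',x,b')$ from the same set gives a *rule* $r$ with
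$$\alpha_r=axb,\qquad\alpha'_r=a'xb',\qquad\beta_r=axb'.$$
The language $L$ of the system is the least set that contains the initial strings and is closed under the implications
$$u\alpha_rv\in L,\ \ w\alpha'_rz\in L\ \Longrightarrow\ u\beta_rz\in L .$$

EXAMPLE 1. Let $X\subseteq\{0,1\}^+$ be finite and nonempty. Take the initial strings $\mathsf cx\mathsf d$ for $x\in X$, and put the patterns $(\mathsf c,\lambda,\lambda)$ and $(\lambda,\lambda,\mathsf d)$ in the same set. Joining two molecules destroys both sites, and the language is $\mathsf cX^*\mathsf d$. For $X=\{00,1\}$, it is not strictly $j$-testable for any $j$. Indeed, $\mathsf c0^{2j}\mathsf d$ belongs to it and $\mathsf c0^{2j+1}\mathsf d$ does not, although they have the same prefix, suffix and interior substrings of length $j$.

Let $\#$ be a new letter that separates molecules. A source $P$ over $\Sigma\cup\{\#\}$ *presents* the language
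$$\{w\in\Sigma^*:P(\#w\#)>0\}.$$
Its substring frequencies count prefixes, suffixes and interior substrings of molecules. They are thus a weighted form of the triple used in [25].

The next lemma is a version of Pixton's bridge construction [21] for the regularity theorem of Culik and Harju [8]. We give a proof in order to record its parameters.

**LEMMA 11.** *Suppose that a splicing system has at most $n$ patterns, sites of length at most $s$, and initial strings of length at most $m_0$, where $m_0\ge1$. Then its language $L$ is presented by an $(h,m)$-source with*
$$h=1+n^2(2s+1),\qquad m=m_0+1.\tag{8}$$

PROOF. Take nodes $\mathit{in}$, $\mathit{out}$, and $(r,y)$ for each rule $r$ and each prefix $y$ of $\beta_r$. Define
$$X_{\mathit{in}}=\{\lambda\},\qquad X_{(r,y)}=\{uy: u\alpha_rv\in L\text{ for some }v\}.$$
For $q\ne\mathit{out}$, put $Y_q=\{z:X_qz\subseteq L\}$, and put $Y_{\mathit{out}}=\{\lambda\}$. In particular, $Y_{\mathit{in}}=L$.

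Draw an arc $(p,y,q)$ whenever $p\ne\mathit{out}$, $q\ne\mathit{in}$, $lg(y)\le m_0$, and $yY_q\subseteq Y_p$. This inclusion extends from arcs to paths. Hence every path from $\mathit{in}$ to $\mathit{out}$ spells a member of $L$.

Conversely, each initial string labels an arc from $\mathit{in}$ to $\mathit{out}$. Suppose that $u\alpha_rv$ and $w\alpha'_rz$ are spelled by paths from $\mathit{in}$ to $\mathit{out}$. We construct such a path for $u\beta_rz$.

- The first path finishes reading $u$ within some arc $(p,y_1y_2,p')$, just after $y_1$. Then $y_1\alpha_rv\in Y_p$, so $X_py_1\subseteq X_{(r,\lambda)}$. It follows that $(p,y_1,(r,\lambda))$ is an arc.
- For each prefix $ya$ of $\beta_r$, with $a$ a letter, $((r,y),a,(r,ya))$ is an arc.
- The second path finishes reading $w\alpha'_r$ within some arc $(q,y_3y_4,q')$, just after $y_3$. Then $w\alpha'_ry_4Y_{q'}\subseteq L$. Closure under $r$ gives $X_{(r,\beta_r)}y_4Y_{q'}\subseteq L$, so $((r,\beta_r),y_4,q')$ is an arc.

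These arcs join the beginning of the first path to the end of the second, and the new path spells $u\beta_rz$. Thus the paths from $\mathit{in}$ to $\mathit{out}$ spell exactly $L$.

An arc labelled $\lambda$ can be merged with the next arc of a path, and the result is again an arc. We may therefore append $\#$ to the labels of all arcs entering $\mathit{out}$, and then delete the arcs still labelled $\lambda$. Delete also every arc and node that lies on no path from $\mathit{in}$ to $\mathit{out}$, and identify these two nodes.

The remaining graph is strongly connected and obeys the bounds (8). Assign arbitrary positive probabilities to the arcs leaving each node. The stationary arc frequencies, suitably normalized, are the concentrations of a source presenting $L$. □

### 4.2 Identification From Short Reads

In (8), the number of types depends only on the patterns, and the number of initial strings does not appear. This gives a counterpart of Head's theorem that does not require persistence.

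**THEOREM 12.** *Let $h,m$ be as in (8), and let $k'=(2h+1)m-1=O(n^2(s+1)m_0)$. Consider splicing languages within the bounds of Lemma 11, each presented by any $(h,m)$-source.*

1. *If two such sources have the same substring frequencies of length $k'$, then their languages are equal.*
2. *Each such source is learned by FLA within the bounds of Theorem 10, without knowledge of the patterns.*
3. *If the concentrations are rational, a DFA for the language can be identified in the limit, with probability one, from reads of length $k'$.*

PROOF. Statements 1 and 2 follow from Corollary 4 and Theorem 10.

For Statement 3, enumerate all ligation systems over $\Sigma\cup\{\#\}$ with parameters $h,m$ and rational concentrations. After $i$ reads, select the first of the first $i$ systems whose source lies within $i^{-1/3}$ of the empirical distribution on strings of length $k'$, if there is one.

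By the concentration bound of Section 3.5 and the Borel–Cantelli lemma, the true source almost surely passes this test for all large $i$. Any source with different frequencies eventually fails it. Thus the selection converges to the first system with the true frequencies, which has the true source by Corollary 4. The language it presents is regular, and a DFA for it is computable from its graph of positions. □

## 5 Discussion

### 5.1 Related Works

The learners of García and Vidal [9] and of Yokomori and Kobayashi [25] record which substrings occur. Takada and Siromoney [24] approach splicing systems through general methods for inferring DFAs. A result of Mika and Szykuła [18] shows how little occurrence data can reveal. There are finite sets $X$ of words of length at most $m$ for which $X^*$ has a forbidden substring, but only of length exponential in $m$. Below that length, $X^*$ and $\Sigma^*$ have the same substrings. By Corollary 4, any two sources built on the dictionaries $X$ and $\Sigma$ already differ in their frequencies at length $3m-1$.

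Random concatenations of unknown words are used in language acquisition [3], in the search for regulatory sites [4], and in text tokenization [16]. These works fit their models by heuristic search or by local optimization of a likelihood. We know of no earlier guarantee that covers all dictionaries, uses reads with no known boundary, and avoids a doubly exponential dependence on $m$.

A ligation source is a hidden Markov model with $n=\sum_e lg(x_e)$ states. The classical identification bounds [11], [20] give windows linear in $n$, or in the rank of the process. Both can be exponential in $m$, as the dictionary $\{\#xx:x\in\{0,1\}^j\}$ shows. Logarithmic windows are known for generic parameters [14], and under assumptions of sparsity, good conditioning and random outputs [22]. The spectral algorithm of [13] depends on rank conditions and singular values. The algorithms of [15], [17] use conditional queries in place of passive examples. Sharan et al. [23] show that short windows give a small average prediction error per letter, which does not give a small distance between distributions of long strings. For sources with bounded $h$ and $m=O(\log n)$, our results give a logarithmic window for every choice of parameters.

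Two recent papers bound extremal words of finite codes by a quadratic function of the longest codeword: uncompletable words in [6], and reset words of maximal prefix codes in [5]. They share with Corollary 4 the absence of the number of words from the bound. They assume unique decipherability and concern a different question.

Several of our tools have well-known sources. The induction on fragment length is in the spirit of Cohn's weak algorithm for free algebras [7]. Theorem 3 resembles the Turán–Nazarov inequalities for exponential sums [19]. The basis in Lemma 7 is a barycentric spanner [1], a device also used in [17]. Approximating hidden-state models by deterministic automata over discretized predictions appears in [10]. The example in Theorem 14 adapts moment matching from multireference alignment [2].

### 5.2 Concluding Remarks

Persistence makes membership in a splicing language a local property. We have shown that the distribution of randomly ligated products is determined locally even without persistence, by a window proportional to the fragment length. It can also be reconstructed from that window, at a cost that does not depend on the number of fragments.

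The results have limits. They concern data produced by a ligation source, and not arbitrary presentations of a splicing language. FLA returns a predictor and not the fragments, which are in general not identifiable. Its exponent is too large for practical use as it stands, and it gains nothing when the fragments are few and long. The best possible exponent of $\ell$ in the number of short reads lies between $hm/2$ and $O((hm)^3)$, and we leave its exact order open.

## Appendix

We show first that the window cannot be shortened by more than a constant factor.

**THEOREM 13.** *Let $n=\lfloor hm/2\rfloor\ge2$. There are distinct binary $(h,m)$-sources that agree on all strings of length $n-1$.*

PROOF. Take the periodic sequences with periods $0^{n-1}1$ and $0^{n-2}10^n1$, each with a uniformly random starting point. Each period can be cut into a cycle of at most $h$ fragments of length at most $m$.

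In both sources, the letter $1$ has frequency $1/n$, and a window of length $n-1$ contains at most one $1$. These two facts determine the distribution of the window. Only the second source contains $0^n$. □

The next theorem shows that the exponents in Corollary 4 and Theorem 10 must grow with $hm$, whatever the computing power of the learner.

**THEOREM 14.** *Let $n=hm\ge3$, let $K\ge1$, and let $\ell>(8nK)^2$ be a multiple of $n$. Any learner for binary $(h,m)$-sources that uses reads of length $K$ and achieves $\varepsilon=1/2$ and $\delta=1/3$ needs at least*
$$\frac23\left(\frac{\sqrt\ell}{8nK}\right)^{n}$$
*reads.*

PROOF. Let $\Sigma=\{-1,+1\}$ and $\Delta=8n/\sqrt\ell$, so that $K\Delta<1$. For real $\theta$, define
$$G_\theta(s_1\cdots s_t)=\prod_{j=1}^t\frac{1+\Delta s_j\cos\big(2\pi(j+\theta)/n\big)}2 .$$
Let $P$ be the average of $G_\theta$ over $\theta=0,1,\ldots,n-1$. Let $P'$ be its average over $\theta=\frac12,\frac32,\ldots,n-\frac12$. Both are $(h,m)$-sources: arrange $h$ types in a cycle, and let each type emit the next $m$ independent letters of the period.

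A product of fewer than $n$ of these cosines is a trigonometric polynomial in $2\pi\theta/n$ of degree less than $n$. It therefore has the same average over the two sets of phases. Expanding the product gives
$$\|P-P'\|_K\le2\sum_{j\ge n}\binom Kj\Delta^j\le2(K\Delta)^n\sum_{j\ge3}\frac1{j!}\le(K\Delta)^n .$$

For strings of length $\ell$, consider the statistic
$$Z=\frac2\ell\sum_{j=1}^\ell s_je^{-2\pi\mathrm ij/n}.$$
Under $G_\theta$, it has mean $\Delta e^{2\pi\mathrm i\theta/n}$ and variance at most $4/\ell$. The $2n$ possible means are at least $2\Delta/n$ apart. By Chebyshev's inequality, $Z$ lies at distance at least $\Delta/n$ from its mean with probability at most $1/16$. Hence $\|P-P'\|_\ell\ge7/4$, and no hypothesis is within $1/2$ of both sources.

A successful learner therefore distinguishes its two input distributions with advantage at least $1/3$. With $M$ reads, their total variation distance is at most $M(K\Delta)^n/2$. The bound follows. □

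In particular, take $h=1$, a dictionary of $N=2^m$ binary words of length $m$, and $\ell$ of order $N$. FLA uses $N^{O(\log^3N)}$ reads of length $5m-1$, while every learner needs $N^{\Omega(\log N)}$ reads even if their length is $N^{1/4}$.

## References

[1] B. Awerbuch and R. Kleinberg, "Online Linear Optimization and Adaptive Routing," *J. Computer and System Sciences*, vol. 74, pp. 97–114, 2008.

[2] A.S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal Rates of Estimation for Multi-Reference Alignment," *Mathematical Statistics and Learning*, vol. 2, pp. 25–75, 2019.

[3] M.R. Brent, "An Efficient, Probabilistically Sound Algorithm for Segmentation and Word Discovery," *Machine Learning*, vol. 34, pp. 71–105, 1999.

[4] H.J. Bussemaker, H. Li, and E.D. Siggia, "Building a Dictionary for Genomes: Identification of Presumptive Regulatory Sites by Statistical Analysis," *Proc. Nat'l Academy Sciences USA*, vol. 97, pp. 10,096–10,100, 2000.

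[5] S.S. Chadha, "Quadratic Reset Bounds for Finite Maximal Prefix Codes," arXiv:2611.05675, 2026.

[6] R. Chandelkar and S.S. Chadha, "Quadratic Bounds for Uncompletable Words and Matrix Mortality," arXiv:2609.30817, 2026.

[7] P.M. Cohn, *Free Rings and Their Relations*, second ed. London: Academic Press, 1985.

[8] K. Culik II and T. Harju, "Splicing Semigroups of Dominoes and DNA," *Discrete Applied Mathematics*, vol. 31, pp. 261–277, 1991.

[9] P. García and E. Vidal, "Inference of k-Testable Languages in the Strict Sense and Application to Syntactic Pattern Recognition," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 12, pp. 920–925, 1990.

[10] R. Gavaldà, P.W. Keller, J. Pineau, and D. Precup, "PAC-Learning of Markov Models With Hidden State," *Proc. European Conf. Machine Learning*, 2006.

[11] E.J. Gilbert, "On the Identifiability Problem for Functions of Finite Markov Chains," *Annals of Mathematical Statistics*, vol. 30, pp. 688–697, 1959.

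[12] T. Head, "Formal Language Theory and DNA: An Analysis of the Generative Capacity of Specific Recombinant Behaviors," *Bull. Mathematical Biology*, vol. 49, pp. 737–759, 1987.

[13] D. Hsu, S.M. Kakade, and T. Zhang, "A Spectral Algorithm for Learning Hidden Markov Models," *J. Computer and System Sciences*, vol. 78, pp. 1,460–1,480, 2012.

[14] Q. Huang, R. Ge, S. Kakade, and M. Dahleh, "Minimal Realization Problems for Hidden Markov Models," *IEEE Trans. Signal Processing*, vol. 64, 2016.

[15] S.M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning Hidden Markov Models Using Conditional Samples," *Proc. Conf. Learning Theory*, 2023.

[16] T. Kudo, "Subword Regularization: Improving Neural Network Translation Models With Multiple Subword Candidates," *Proc. ACL*, 2018.

[17] A. Liu and A. Moitra, "Model Stealing for Any Low-Rank Language Model," *Proc. ACM Symp. Theory of Computing*, 2025.

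[18] M. Mika and M. Szykuła, "The Frobenius and Factor Universality Problems of the Kleene Star of a Finite Set of Words," *J. ACM*, vol. 68, 2021; arXiv:1902.06702.

[19] F.L. Nazarov, "Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type," *Algebra i Analiz*, vol. 5, no. 4, pp. 3–66, 1993.

[20] A. Paz, *Introduction to Probabilistic Automata*. New York: Academic Press, 1971.

[21] D. Pixton, "Regularity of Splicing Languages," *Discrete Applied Mathematics*, vol. 69, pp. 101–124, 1996.

[22] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Learning Overcomplete HMMs," *Advances in Neural Information Processing Systems*, 2017.

[23] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction With a Short Memory," *Proc. ACM Symp. Theory of Computing*, 2018.

[24] Y. Takada and R. Siromoney, "On Identifying DNA Splicing Systems From Examples," *Proc. AII '92*, pp. 305–319, 1992.

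[25] T. Yokomori and S. Kobayashi, "Learning Local Languages and Their Application to DNA Sequence Analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 20, no. 10, pp. 1,067–1,079, 1998.
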